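\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\II{\mathbb{I}}
\def\tr{\mathrm{trace}}
\def\one{\mathbf{1}}

\begin{document}
\title{Combined Hypothesis Testing on Incompletely Annotated Graphs: Detection Boundaries and Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pathway can make a weak but smooth effect on a gene set detectable. We ask how much of the pathway must be known for this to happen. The gene scores are independent and Gaussian, the pathway is a balanced signed graph, and the sign of each edge is revealed independently, without error, with a given probability. For every graph and all such probabilities, we show that the minimax detection boundary equals the value $\rho$ of a semidefinite program, up to a factor $O(\log(e\rho))$. The program involves only the Laplacian and the two-point function of bond percolation. For graphs that exclude a fixed minor, the factor is a constant. We also find the boundary up to constants on Erd\H{o}s--R\'enyi graphs, stars, cycles and tori. On lattices, the whole advantage of the pathway survives above the percolation threshold and none of it survives below. At the threshold, in dimension two and in dimensions at least eleven, new rates appear that are governed by critical percolation. These lattice rates are attained by a test that sees only the annotated edges. The same threshold governs the unsigned lattice problem with missing edges.
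\end{abstract}

\section{Introduction}

Gene set enrichment analysis asks whether a group of related genes responds to a condition, even if no single gene responds strongly enough to be noticed. See, e.g., Subramanian et al.\ (2005) and Efron and Tibshirani (2007). In its simplest form, one observes scores
$$
X_v=\mu_v+\epsilon_v,\qquad v\in V,
$$
with independent $\epsilon_v\sim N(0,1)$, and tests $H_0:\mu=0$. Without further information, the boundary for detection is $\|\mu\|^2\asymp\sqrt n$, where $n=|V|$. Wang and Yuan (2016) showed that far weaker effects can be detected if they are smooth on a pathway $G=(V,E)$, and they quantified the gain for random graphs, stars, cycles and lattices. For other tests on graphs, see Jacob, Neuvial and Dudoit (2012), Sharpnack, Krishnamurthy and Singh (2013), and Green, Balakrishnan and Tibshirani (2021).

This theory treats the graph as fully known, which a pathway never is. An interaction may be activating or inhibiting, and two scores can be pooled only if one knows which. Databases record this for some interactions and miss others altogether. Jacob, Neuvial and Dudoit (2012) use signed Laplacians and examine misspecified networks by simulation. Ma, Shojaie and Michailidis (2016) estimate the missing part of a network from expression data. Menche et al.\ (2015) use percolation to assess when a disease module is visible in an incomplete interactome. We know of no minimax theory for smooth effects in this setting. The issue is a serious one: on a graph of bounded degree, deleting any fixed fraction of the edges at random reduces the signal-to-noise ratio of the regularized $\chi^2$ statistics of Wang and Yuan to that of the plain $\chi^2$ statistic.

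This article determines how much of the gain can be recovered. We assume that the signs are balanced and that each is revealed independently and without error. Our main result applies to every graph and to arbitrary edgewise probabilities. It identifies the minimax boundary with the value $\rho$ of a semidefinite program, up to a factor $O(\log(e\rho))$, and up to a constant on trees, planar graphs and all graphs that exclude a fixed minor. Smoothness enters the program through the Laplacian. Incompleteness enters only through the probabilities that two genes are joined by a path of annotated edges.

The value of a pathway therefore undergoes a phase transition. On a dense Erd\H{o}s--R\'enyi graph, about $(1+\epsilon)n/2$ random annotations yield the same rate as all the edges, and $(1-\epsilon)n/2$ yield the same rate as none. On a $d$-dimensional lattice, the classical rate holds with $d$ replaced by an effective dimension. It equals $d$ above the percolation threshold and $0$ below it, and it equals $2$ at the threshold when $d\ge11$. On these two families, the optimal tests need no knowledge of the unannotated edges. This lets us locate the threshold also for unsigned lattices with missing edges.

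Some of the ideas have precedents. The lower bounds use the second moment method of Ingster and Suslina (2003). Percolation is known to limit the recovery of vertex signs from edge measurements; see Abbe et al.\ (2018), Abbe and Boix-Adser\`a (2020), and Polyanskiy and Wu (2020). Here the signs are a nuisance, and detection can improve polynomially even when they cannot be recovered. Arias-Castro and Grimmett (2013) use percolation for detection in a different way, by thresholding scores on a known lattice. Our upper bound combines a weighted version of the universal tightness argument of Hutchcroft (2021) with a localization step inspired by Lee, Oveis Gharan and Trevisan (2014).

Section \ref{sec:meth} presents the model, the tests and the main theorem. Section \ref{sec:ave} treats Erd\H{o}s--R\'enyi graphs, and Section \ref{sec:spe} treats stars, cycles and lattices. The proofs are in Section \ref{sec:proof}.

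\section{Methodology}\label{sec:meth}

Let $G=(V,E)$ be a finite graph with Laplacian $L$, and write
$$
\Theta(\eta^2)=\{\theta\in\RR^V:\theta^\top L\theta\le\eta^2\}.
$$
Each edge carries a sign $\sigma_{uv}\in\{\pm1\}$. We assume that the signs are \emph{balanced}, so that every cycle has an even number of negative edges. Equivalently, $\sigma_{uv}=s_us_v$ for some $s\in\{\pm1\}^V$ (Harary, 1953). Let $\circ$ denote the entrywise product. If we write the effect as $\mu=s\circ\theta$, then its smoothness index is
$$
\sum_{\{u,v\}\in E}(\mu_u-\sigma_{uv}\mu_v)^2=\theta^\top L\theta .
$$

Each edge $e$ is \emph{annotated} with probability $q_e\in[0,1]$, independently of the other edges and of the scores. Let $H$ be the graph on $V$ formed by the annotated edges. We call its connected components \emph{clusters}, and write $K(v)$ for the cluster of $v$. We observe
$$
X\sim N(s\circ\theta,I),\qquad H,\qquad (\sigma_e)_{e\in H}.
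$$
The parameters $s$ and $\theta$ are unknown and do not depend on $H$. Unless stated otherwise, a test may use $G$ and $(q_e)$. When $q_e\equiv1$, this is equivalent to the model of Wang and Yuan (2016).

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has level $\alpha$ if, for every $s$, it rejects with probability at most $\alpha$ when $\theta=0$. It \emph{detects} $\theta$ if, for every $s$, its Type II error is at most $\beta$. The \emph{detection boundary} $r^2(\eta^2)$ is the infimum of those $x$ for which some $\alpha$-level test detects every $\theta\in\Theta(\eta^2)$ with $\|\theta\|^2\ge x$. All constants, including those in $\lesssim$ and $\asymp$, may depend on $\alpha$ and $\beta$.

An obvious approach is to use the statistics of Wang and Yuan with the signed Laplacian $L_H$ of $H$. The effect shifts their means by
$$
\frac{\mu^\top(I+\lambda L_H)^{-1}\mu}{\{\tr[(I+\lambda L_H)^{-2}]\}^{1/2}}\le\frac{\|\mu\|^2}{(\text{number of clusters})^{1/2}} .
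$$
If the degrees are bounded and $q_e\equiv q<1$ is fixed, then a positive fraction of the vertices are isolated in $H$. The shift is then $O_p(\|\mu\|^2/\sqrt n)$, whatever $\lambda$ is. We need statistics that give the large clusters more weight.

Choose any $\hat s\in\{\pm1\}^V$ that agrees with the annotated signs, and put $\tilde X=\hat s\circ X$. On each cluster, the mean of $\tilde X$ is either $\theta$ or $-\theta$. Let $M_{uv}=\II\{u\in K(v)\}$. For a nonzero matrix $A\succeq0$, define
\begin{equation}\label{eq:T}
T_A=\frac{\tilde X^\top(A\circ M)\tilde X-\tr(A)}{\|A\circ M\|_{\rm F}} .
\end{equation}
This does not depend on the choice of $\hat s$. Since $A\circ M\succeq0$, Lemma 1 of Laurent and Massart (2000) gives $\PP(T_A>2\sqrt x+2x\mid H)\le e^{-x}$ under $H_0$. Hence the test $\varphi_A$ that rejects when
$$
T_A>t_\alpha:=1+3\log(1/\alpha)
$$
has level $\alpha$. The choice $A=I$ gives a $\chi^2$-test.

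Let $\tau=\EE M$, so that $\tau_{uv}$ is the probability that $u$ and $v$ lie in the same cluster. This is the two-point function of bond percolation on $G$. Put $\|\Sigma\|_\tau^2=\sum_{u,v}\tau_{uv}\Sigma_{uv}^2$ and
\begin{equation}\label{eq:rho}
\rho(\eta^2)=\max\left\{\tr(\Sigma):\ \Sigma\succeq0,\ \ \tr(L\Sigma)\le\eta^2,\ \ \|\Sigma\|_\tau\le1\right\}.
\end{equation}

\begin{theorem}\label{th:main}
There are constants $c,C>0$, depending only on $\alpha$ and $\beta$, such that for every graph $G$, all probabilities $(q_e)$ and every $\eta^2\ge0$,
\begin{equation}\label{eq:main}
c\,\rho\ \le\ r^2(\eta^2)\ \le\ C\,\rho\big(\eta^2\log(e\rho)\big)\ \le\ C\,\rho\log(e\rho),\qquad\text{where }\rho=\rho(\eta^2).
\end{equation}
If $G$ has no complete minor on $h$ vertices, then $r^2(\eta^2)\le C_h\,\rho$, where $C_h$ depends only on $h$, $\alpha$ and $\beta$. The upper bounds are attained by tests $\varphi_A$ with nonrandom $A$.
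\end{theorem}

We do not know whether the logarithm in (\ref{eq:main}) is ever needed. It does not affect polynomial rates. Not knowing the smoothness costs at most a further iterated logarithm.

\begin{corollary}\label{co:adapt}
For every $G$ and $(q_e)$ there is a single $\alpha$-level test that, for all $\eta^2\ge0$, detects every $\theta\in\Theta(\eta^2)$ with
$$
\|\theta\|^2\ge C\rho\log(e\rho)\log\log(e^e\rho),\qquad \rho=\rho(\eta^2).
$$
If $G$ has no complete minor on $h$ vertices, then $C\log(e\rho)$ can be replaced by $C_h$.
\end{corollary}

We record some properties of $\rho$. Because $\tau_{vv}=1$, the feasible set in (\ref{eq:rho}) is compact and $\rho\le\sqrt n$. Rescaling $\Sigma$ shows that
\begin{equation}\label{eq:scale}
\rho(\eta^2)\le\rho(t\eta^2)\le t\rho(\eta^2),\qquad t\ge1 .
\end{equation}
Thus $\rho$ is continuous on $(0,\infty)$, and by compactness it is continuous at $0$. Let $\nu=\one^\top\tau\one/n$ be the mean size of the cluster of a random vertex. Taking $\Sigma$ proportional to $\one\one^\top$ or to $I$ gives
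\begin{equation}\label{eq:simple}
\rho(\eta^2)\ge\sqrt{n/\nu}\ge1,\qquad \rho(\eta^2)\ge\min\{\sqrt n,\ n\eta^2/\tr(L)\}.
\end{equation}
If $G$ is connected, then $\rho(0)=\sqrt{n/\nu}$, and Theorem \ref{th:main} gives $r^2(0)\asymp\sqrt{n/\nu}$. So a sequence of connected pathways improves on the rate $\sqrt n$, at some level of smoothness, if and only if $\nu\to\infty$. If $G$ is connected and $q_e\equiv1$, then (\ref{eq:rho}) reduces to the classical extremal problem for ellipsoids. See, e.g., Ingster and Suslina (2003).

It is not obvious that pairwise probabilities should suffice, and for dependent annotations they do not. Suppose that a fair coin decides whether all edges of a connected graph are annotated or none is. Then $\rho(0)\le\sqrt2$, but the boundary is of order $\sqrt n$ for small $\alpha$ and $\beta$. Even for independent annotations, the conditional mean of $T_A$ need not concentrate, and it is a sum of terms of both signs. Controlling it is the main task in the proof.

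\section{Average-Case Analysis}\label{sec:ave}

We first let $G$ follow the Erd\H{o}s--R\'enyi model $ER(n,p)$ with fixed $p\in(0,1)$. With full annotation, Wang and Yuan (2016) found the boundary $\min\{\sqrt n,1+\eta^2/n\}$. Suppose now that each gene has on average about $\lambda$ annotated interactions.

\begin{theorem}\label{th:er}
Let $G\sim ER(n,p)$ and $q_e\equiv\lambda/(np)$, with $p\in(0,1)$ and $\lambda>0$ fixed. Put
$$
r^2_{\rm ER}(\eta^2)=\begin{cases}\sqrt n&\text{if }\lambda<1,\\ \min\{\sqrt n,\ n^{1/3}+\eta^2/n\}&\text{if }\lambda=1,\\ \min\{\sqrt n,\ 1+\eta^2/n\}&\text{if }\lambda>1.\end{cases}
$$
For every $\epsilon>0$ there is a constant $C$ such that, for all large $n$, with probability at least $1-\epsilon$ over $G$,
$$
C^{-1}r^2_{\rm ER}(\eta^2)\le r^2(\eta^2)\le Cr^2_{\rm ER}(\eta^2)\qquad\text{for all }\eta^2\ge0 .
$$
The upper bound is attained by rejecting when $\max\{T_I,T_{\one\one^\top}\}>t_{\alpha/2}$.
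\end{theorem}

A fraction of order $1/n$ of the annotations thus gives the same rate as all of them. The optimal test needs neither $\eta$, nor $\lambda$, nor the unannotated edges.

\section{Performance Bounds for Specific Graphs}\label{sec:spe}

The matrix $A$ in Theorem \ref{th:main} comes from a minimax argument. On sufficiently homogeneous graphs an explicit choice suffices, and it loses no logarithm. For $B\subset V$, let $\tau_B$ be the corresponding principal submatrix of $\tau$, let $\|\tau_B\|$ be its spectral norm, and let $\bar\theta_B$ be the average of $\theta$ over $B$.

\begin{theorem}\label{th:block}
Let $V$ be partitioned into blocks $B$, and let $\omega,\bar\nu,D>0$. Suppose that
$$
\sum_B\sum_{v\in B}(\theta_v-\bar\theta_B)^2\le\omega\,\theta^\top L\theta\quad\text{for all }\theta,\qquad
\|\tau_B\|\le\bar\nu\le D\,\frac{\one^\top\tau_B\one}{|B|}\quad\text{for all }B.
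$$
Then $\varphi_A$ with $A=\sum_B\one_B\one_B^\top$ detects every $\theta\in\Theta(\eta^2)$ with $\|\theta\|^2\ge CD(\omega\eta^2+\sqrt{n/\bar\nu})$, where $C$ depends only on $\alpha$ and $\beta$.
\end{theorem}

In the following examples, $q_e\equiv q$.

\paragraph{Star Graph.} Here $\tau=zz^\top+\mathrm{diag}(1-z_v^2)$ with $z=(1,q,\ldots,q)^\top$. Hence $\|\tau\|\le2+nq^2$ and $\nu\ge\max\{1,nq^2\}$. The nonzero eigenvalues of $L$ are at least one, and $\tr(L)\le2n$. Theorem \ref{th:block} with a single block, the $\chi^2$-test, Theorem \ref{th:main} and (\ref{eq:simple}) together give
$$
r^2(\eta^2)\asymp\min\{\sqrt n,\ \eta^2+1/q\},
$$
uniformly in $q$ and $\eta$.

\paragraph{Cycle Graphs.} We treat the cycle together with the tori $(\ZZ/m\ZZ)^d$, where $m\ge3$ and $n=m^d$. For integers $\ell\ge1$, put
\begin{equation}\label{eq:Psi}
\nu_\ell=\sum_{\|x\|_\infty\le\ell}\tau_{0x},\qquad
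\Psi(\eta^2)=\min\Big\{\sqrt n,\ \min_{1\le\ell\le m}\big(\ell^2\eta^2+\sqrt{n/\nu_\ell}\big)\Big\}.
\end{equation}

\begin{theorem}\label{th:torus}
On the torus, $r^2(\eta^2)\asymp\Psi(\eta^2)$, with constants that depend only on $d$, $\alpha$ and $\beta$.
\end{theorem}

On the cycle, $\nu_\ell\asymp\min\{\ell,1/(1-q)\}$, and so
$$
r^2(\eta^2)\asymp\min\big\{\sqrt n,\ 1+(n\eta)^{2/5}+\sqrt{n(1-q)}\big\}.
$$
Any fixed fraction of missing signs destroys the gain. The situation is very different in higher dimensions.

\paragraph{Lattice Graphs.} Let $G$ be the lattice $\{1,\ldots,m\}^d$ with $d\ge2$ and $m\ge2$, and let $q_c$ be the critical probability of bond percolation on $\ZZ^d$. We now define $\nu_\ell$ and $\Psi$ by (\ref{eq:Psi}) with the two-point function of $\ZZ^d$. If $\nu_\ell\asymp\ell^\delta$ with $\delta>0$, then optimizing over $\ell$ gives
\begin{equation}\label{eq:delta}
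\Psi(\eta^2)\asymp\min\big\{\sqrt n,\ m^{(d-\delta)/2}+(n\eta^\delta)^{2/(4+\delta)}\big\},
\end{equation}
so that $\delta$ acts as an effective dimension.

We use a test that sees only the annotated edges. Fix an integer $b\ge1$. For each $v$ with $|K(v)|\ge b$, let $N_v$ consist of $b$ vertices nearest to $v$ in $H$, and let $R_v$ be the largest of their distances from $v$ in $H$. Go through these $v$ in order of increasing $R_v$, and keep $N_v$ if it is disjoint from all sets kept so far. Ties are broken by the vertex labels. Call the kept sets $P_1,\ldots,P_J$ \emph{pieces}, and put
$$
U_b=\frac1{\sqrt J}\sum_{j=1}^J\bigg\{\frac1b\Big(\sum_{v\in P_j}\tilde X_v\Big)^2-1\bigg\},
$$
with $U_b=0$ if $J=0$. Under $H_0$ and given $H$, this is a normalized $\chi^2_J$ variable. We reject when $U_b>t_\alpha$. Write $\pi_\ell$ for the probability that the cluster of the origin in $\ZZ^d$ reaches sup-norm distance $\ell$.

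\begin{theorem}\label{th:lattice}
On the lattice, $r^2(\eta^2)\asymp\Psi(\eta^2)$ in each of the following cases, with constants that depend only on $d$, $q$, $\alpha$ and $\beta$.
\begin{enumerate}
\item[(a)] $q<q_c$. Here $\Psi(\eta^2)\asymp\sqrt n$.
\item[(b)] $q>q_c$. Here (\ref{eq:delta}) holds with $\delta=d$, as it does under full annotation.
\item[(c)] $q=q_c$ and $d\ge11$. Here (\ref{eq:delta}) holds with $\delta=2$.
\item[(d)] $q=q_c$ and $d=2$. Here $\nu_\ell\asymp\ell^2\pi_\ell^2$.
\end{enumerate}
The rate is attained by $U_b$ for a suitable power of two $b$. The test that rejects when $U_b>t_{\alpha/(1+\log_2n)}$ for some power of two $b\le n$ attains it up to a factor $\log\log n$, and it uses none of $G$, $d$, $q$ and $\eta$.
\end{theorem}

In case (d), the predicted one-arm exponent $5/48$ would give $\delta=43/24$. For $q=q_c$ and $3\le d\le10$ we make no claim about $U_b$, although Theorem \ref{th:torus} still gives the boundary on the torus.

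\paragraph{Missing Edges.} The phase transition does not depend on the presence of signs. Suppose that all signs are known to be positive, as in Wang and Yuan (2016), but that $G$ is an unknown graph on $V$ isomorphic to the lattice. Only $X$ and the random subgraph $H$ are observed. Let $r^2_{\rm miss}(\eta^2)$ be the detection boundary when both error bounds must hold for all such $G$.

\begin{theorem}\label{th:miss}
Fix $d\ge2$ and $q$, and write $u=m^2\eta^2$.
\begin{enumerate}
\item[(a)] If $q>q_c$, then $r^2_{\rm miss}(\eta^2)\asymp\min\{\sqrt n,\ 1+u^{d/(4+d)}\}$, which is the rate for known $G$.
\item[(b)] If $q<q_c$, then there is $c=c(d,q)>0$ such that $r^2_{\rm miss}(\eta^2)\asymp1+u$ whenever $u\le n^c$. This rate is attained by the $z$-test, which ignores the graph.
\end{enumerate}
\end{theorem}

\section{Proofs}\label{sec:proof}

We begin with three lemmas. Throughout, $\varepsilon=\beta/3$, and $\mathcal N$ is the set of matrices $N=\EE[M\,\II_S]$, where $S$ ranges over the events determined by $H$ with $\PP(S)\ge\varepsilon$. Every $N\in\mathcal N$ satisfies
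\begin{equation}\label{eq:N}
0\le N_{uv}\le\tau_{uv}\quad\text{for all }u,v,\qquad 0\preceq N\preceq\tau .
\end{equation}
A matrix is \emph{completely positive} if it is an integral of matrices $ww^\top$ with $w\in[0,\infty)^V$. We use the BK inequality of van den Berg and Kesten (1985): the probability that two increasing events are witnessed by disjoint sets of edges of $H$ is at most the product of their probabilities.

The first lemma adapts the argument by which Hutchcroft (2021) controls the size of the largest cluster.

\begin{lemma}\label{le:tight}
For every $w\in[0,\infty)^V$ and every integer $j\ge0$,
\begin{equation}\label{eq:tail}
\PP\left\{w^\top Mw\ge\tfrac12\,32^{-j}\,w^\top\tau w\right\}\ge12^{-1/2^j}.
\end{equation}
Consequently there is $\gamma\in(0,1]$, depending only on $\beta$, such that
\begin{equation}\label{eq:cop}
\sum_{u,v}W_{uv}N_{uv}\ge\gamma\sum_{u,v}W_{uv}\tau_{uv}
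\end{equation}
for every completely positive $W$ and every $N\in\mathcal N$.
\end{lemma}

\begin{proof}
Write $Z=Z(H)=w^\top Mw=\sum_Kw(K)^2$, where the sum is over clusters and $w(K)=\sum_{v\in K}w_v$. This is an increasing function of $H$. We may assume $w\ne0$.

Suppose that $M_{uv}=M_{xy}=1$, and take the two connecting paths in a spanning forest of $H$. If they share edges, then deleting the shared edges leaves two edge-disjoint paths that join the four vertices in another pairing. By the BK inequality,
$$
\EE[M_{uv}M_{xy}]\le\tau_{uv}\tau_{xy}+\tau_{ux}\tau_{vy}+\tau_{uy}\tau_{vx}.
$$
Hence $\EE Z^2\le3(\EE Z)^2$, and the Paley--Zygmund inequality gives (\ref{eq:tail}) for $j=0$.

We claim that every $H$ contains two edge-disjoint spanning subgraphs on each of which $Z$ is at least $Z(H)/32$. Suppose first that $w(K)^2\le Z/2$ for all $K$. Collect clusters until their contribution first reaches $Z/4$. It is then below $3Z/4$, so the remaining clusters also contribute at least $Z/4$.

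Otherwise some cluster has weight $a$ with $a^2>Z/2$. Take a spanning tree of it and a centroid $v$, so that each branch at $v$ has weight at most $a/2$. If $w_v\ge a/4$, then two empty subgraphs suffice. If not, attach branches to $v$ until the weight first reaches $a/4$. It is then below $3a/4$, so the remaining branches together with $v$ form a second tree of weight at least $a/4$. Since $a^2/16\ge Z/32$, the claim follows.

By the claim and the BK inequality, $\PP(Z\ge z)\le\PP(Z\ge z/32)^2$. Induction now gives (\ref{eq:tail}). Choose $j$ with $12^{-1/2^j}\ge1-\varepsilon/2$. Then $\EE[Z\,\II_S]\ge(\varepsilon/4)32^{-j}\,\EE Z$ whenever $\PP(S)\ge\varepsilon$. This is (\ref{eq:cop}) for $W=ww^\top$, and the general case follows by integration.
\end{proof}

\begin{lemma}\label{le:power}
There is a constant $C_\beta$ with the following property. If $A\succeq0$ is nonzero, $t\ge1$, and $\theta^\top(A\circ N)\theta\ge C_\beta t\|A\|_\tau$ for all $N\in\mathcal N$, then $\PP(T_A\le t)\le\beta$ under $(s,\theta)$, for every $s$.
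\end{lemma}

\begin{proof}
Let $Y=\theta^\top(A\circ M)\theta$ and $S=\{Y<C_\beta t\|A\|_\tau\}$. Since $\EE[Y\II_S]<C_\beta t\|A\|_\tau$, the hypothesis forces $\PP(S)<\varepsilon$. Also $\EE\|A\circ M\|_{\rm F}^2=\|A\|_\tau^2$. By Markov's inequality, with probability at least $1-2\varepsilon$,
$$
y:=Y/\|A\circ M\|_{\rm F}\ge C_\beta\sqrt\varepsilon\,t .
$$
Given $H$, the statistic $T_A$ has mean $y$ and variance
$$
2+4\|(A\circ M)\theta\|^2/\|A\circ M\|_{\rm F}^2\le2+4y.
$$
If $y\ge2t$, Chebyshev's inequality gives $\PP(T_A\le t\mid H)\le20/y$. It remains to take $C_\beta=20\varepsilon^{-3/2}$.
\end{proof}

\begin{lemma}\label{le:local}
Let $(x_v)_{v\in V}$ be unit vectors in $\RR^n$, let $\Delta_{uv}=\|x_u-x_v\|$, and let $R\ge1$. There is a completely positive matrix $\kappa$ with unit diagonal such that
$$
1-\kappa_{uv}\le\Lambda\Delta_{uv}^2\quad\text{if }\{u,v\}\in E,\qquad
\kappa_{uv}\le\frac{\gamma}{16R^2}\quad\text{if }\Delta_{uv}^2>\frac\gamma2,
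$$
where $\Lambda=(2/\gamma)\log(16R^2/\gamma)$. If $G$ has no complete minor on $h$ vertices, this also holds with some $\Lambda\ge1$ that depends only on $h$ and $\gamma$.
\end{lemma}

\begin{proof}
In general, take $\kappa_{uv}=\exp(-\Lambda\Delta_{uv}^2)$. Both inequalities are immediate. This matrix is completely positive because it is proportional to $\int e^{-2\Lambda\|x_u-z\|^2}e^{-2\Lambda\|x_v-z\|^2}dz$.

For the second statement, let $\mathrm{dist}$ be the shortest path distance in $G$ with edge lengths $\Delta_{uv}$. Then $\mathrm{dist}\ge\Delta$, with equality on edges. We use the decomposition theorem of Klein, Plotkin and Rao (1993), in the padded form used by Lee, Oveis Gharan and Trevisan (2014). It provides a constant $c_h\ge1$ and, for any $a>0$, a random partition into parts of diameter at most $a$ with the following property: each vertex is, with probability at least $1/2$, at distance at least $a/c_h$ from the complement of its part.

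Take $a^2=\gamma/2$. For each part $P$, put $\psi_v(P)=\min\{\mathrm{dist}(v,V\setminus P),a/c_h\}$. Define
$$
\langle\psi_u,\psi_v\rangle=\EE\sum_P\psi_u(P)\psi_v(P),\qquad \kappa_{uv}=\frac{\langle\psi_u,\psi_v\rangle}{\|\psi_u\|\,\|\psi_v\|}.
$$
This matrix is completely positive, and $\kappa_{uv}=0$ when $\Delta_{uv}>a$. Moreover, $\|\psi_v\|^2\ge a^2/(2c_h^2)$. On an edge,
$$
2\|\psi_u\|\,\|\psi_v\|(1-\kappa_{uv})\le\|\psi_u-\psi_v\|^2\le2\Delta_{uv}^2,
$$
because at most two parts contribute to the difference. So $\Lambda=4c_h^2/\gamma$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The last inequality in (\ref{eq:main}) follows from (\ref{eq:scale}).

\paragraph{Lower bound.} Let $\Sigma=\sum_jc_jw_jw_j^\top$ be the spectral decomposition of a maximizer in (\ref{eq:rho}), and let $0<a\le1/2$. Draw $s$ uniformly, and independently put
$$
\theta=\sqrt a\sum_j\xi_j\sqrt{c_j}\,w_j
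$$
with independent Rademacher variables $\xi_j$. Then $\|\theta\|^2=a\rho$. Since $\EE\,\theta^\top L\theta\le a\eta^2$, we have $\theta\in\Theta(\eta^2)$ with probability at least $1-a$.

The annotations have the same law under the null and the alternative. Given them and $\theta$, the mean of $\tilde X$ is $\zeta\circ\theta$, where $\zeta$ assigns independent fair signs to the clusters. Write $\theta_K=\theta\circ\one_K$ and
$$
g(\theta)=a\sum_K\theta_K^\top\Sigma\theta_K .
$$
Averaging over $H$ and $\theta$ gives $\EE g=a^2\|\Sigma\|_\tau^2\le a^2$, so $\PP(g>a)\le a$. Define the truncated likelihood ratio
$$
\mathcal L=\EE_{\theta,\zeta}\Big[\II\{g(\theta)\le a\}\exp\big(\langle\zeta\circ\theta,\tilde X\rangle-\|\theta\|^2/2\big)\Big].
$$
Under the null, $\EE_0\mathcal L\ge1-a$. With $\theta'$ an independent copy of $\theta$,
$$
\EE_0[\mathcal L^2\mid H]\le\EE_{\theta,\theta'}\Big[\II\{g(\theta')\le a\}\prod_K\cosh\langle\theta,\theta'_K\rangle\Big]
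\le\EE_{\theta,\theta'}\Big[\II\{g(\theta')\le a\}\,e^{\frac12\sum_K\langle\theta,\theta'_K\rangle^2}\Big].
$$
For fixed $\theta'$, the exponent is $\xi^\top\Gamma\xi/2$ for a matrix $\Gamma\succeq0$ with $\tr(\Gamma)=g(\theta')\le a$. If $z\sim N(0,I)$, then
$$
\EE\,e^{\xi^\top\Gamma\xi/2}=\EE\,e^{z^\top\Gamma^{1/2}\xi}\le\EE\,e^{z^\top\Gamma z/2}=\det(I-\Gamma)^{-1/2}\le(1-a)^{-1/2}\le1+a .
$$
Hence $\EE_0(\mathcal L-1)^2\le3a$. The average power of any $\alpha$-level test is therefore at most $\alpha+\sqrt{3a}+a$. A test that detects all $\theta\in\Theta(\eta^2)$ with $\|\theta\|^2\ge a\rho$ has average power at least $1-\beta-a$. This is impossible if $\sqrt{3a}+2a<1-\alpha-\beta$, which proves the lower bound.

\paragraph{Upper bound: choice of scale.} By the continuity of $\rho$ at zero, we may assume $\eta>0$. We choose $R\ge1$ such that, with $\Lambda$ as in Lemma \ref{le:local},
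\begin{equation}\label{eq:R}
R>\rho(2\Lambda\eta^2).
\end{equation}
For graphs with an excluded minor, $R=3\Lambda\rho$ works by (\ref{eq:scale}). In general, let $l=\log(e\rho)$ and $R=D\rho(l\eta^2)$ with $D\ge1$. Then $R\le Dl\rho$, and so
$$
2\Lambda\le D'l,\qquad\text{where } D'=(4/\gamma)\{4+\log(16D^2/\gamma)\}.
$$
Thus $\rho(2\Lambda\eta^2)\le D'\rho(l\eta^2)$. Inequality (\ref{eq:R}) holds once $D>D'$, which is true for a large $D$ depending only on $\gamma$.

Call a pair of symmetric matrices $(A,Q)$ \emph{admissible} if
$$
A\succeq0,\qquad\|A\|_\tau\le1,\qquad A\circ N\succeq Q\quad\text{for all }N\in\mathcal N .
$$
The admissible pairs form a convex set that contains $(0,0)$.

\paragraph{Upper bound: one covariance at a time.} Let $\Sigma\succeq0$ satisfy $\tr(\Sigma)=R$ and $\tr(L\Sigma)\le\eta^2$. We construct an admissible pair with
\begin{equation}\label{eq:one}
\tr(Q\Sigma)\ge\gamma/4 .
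\end{equation}
Write $\Sigma_{uv}=f_uf_v\langle x_u,x_v\rangle$ with $f_v\ge0$ and unit vectors $x_v$. Take $\kappa$ from Lemma \ref{le:local}, and put $\Sigma'=\kappa\circ ff^\top$. Then $\Sigma'\succeq0$, $\tr(\Sigma')=R$, and
\begin{align*}
\tr(L\Sigma')&=\sum_{\{u,v\}\in E}\big\{(f_u-f_v)^2+2f_uf_v(1-\kappa_{uv})\big\}\\
&\le2\Lambda\sum_{\{u,v\}\in E}\big\{(f_u-f_v)^2+f_uf_v\Delta_{uv}^2\big\}=2\Lambda\,\tr(L\Sigma)\le2\Lambda\eta^2 .
\end{align*}
By (\ref{eq:R}) and the definition of $\rho$, it follows that $z:=\|\Sigma'\|_\tau>1$. Put
$$
A=\Sigma'/z,\qquad W_{uv}=\kappa_{uv}f_u^2f_v^2/z .
$$
The matrix $W$ is completely positive. Since $0\le\kappa_{uv}\le1$,
\begin{equation}\label{eq:mass}
\sum_{u,v}W_{uv}\tau_{uv}\ge\|\Sigma'\|_\tau^2/z>1 .
\end{equation}

Given $\theta\in\RR^V$, let $\phi_v=\theta_v/f_v$ if $f_v>0$, and $\phi_v=0$ otherwise. Any real numbers $x,y$ satisfy $xy\ge|x||y|-(x-y)^2/2$. For $N\in\mathcal N$ we therefore get
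\begin{align*}
\theta^\top(A\circ N)\theta=\sum_{u,v}W_{uv}N_{uv}\phi_u\phi_v
&\ge\sum_{u,v}W_{uv}N_{uv}|\phi_u||\phi_v|-\frac12\sum_{u,v}W_{uv}N_{uv}(\phi_u-\phi_v)^2\\
&\ge\sum_{u,v}W_{uv}\tau_{uv}\Big\{\gamma\phi_u\phi_v-\frac12(\phi_u-\phi_v)^2\Big\}.
\end{align*}
In the last step, we applied (\ref{eq:cop}) to the completely positive matrix $(W_{uv}|\phi_u||\phi_v|)$ in the first sum, and (\ref{eq:N}) in the second. The final expression is a quadratic form $\theta^\top Q\theta$ that does not depend on $N$. So $(A,Q)$ is admissible.

To compute $\tr(Q\Sigma)$, average this form over $\theta\sim N(0,\Sigma)$. Whenever $W_{uv}>0$, we have $\EE\phi_u\phi_v=1-\Delta_{uv}^2/2$ and $\EE(\phi_u-\phi_v)^2=\Delta_{uv}^2\le4$. Thus
$$
\tr(Q\Sigma)\ge\sum_{u,v}W_{uv}\tau_{uv}(\gamma-\Delta_{uv}^2)
\ge\frac\gamma2\sum_{u,v}W_{uv}\tau_{uv}-4\sum_{\Delta_{uv}^2>\gamma/2}W_{uv}.
$$
The first term is at least $\gamma/2$ by (\ref{eq:mass}). The last sum is at most $\gamma/16$, by Lemma \ref{le:local} and $\sum_vf_v^2=R$. This proves (\ref{eq:one}).

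\paragraph{Upper bound: one test for all effects.} For every $\Sigma\succeq0$ with trace $R$, some admissible pair satisfies
$$
\tr(Q\Sigma)+\frac{\gamma}{4\eta^2}\tr(L\Sigma)\ge\frac\gamma4 .
$$
Indeed, use (\ref{eq:one}) if $\tr(L\Sigma)\le\eta^2$, and the zero pair otherwise. The left side is affine in each of $Q$ and $\Sigma$, and $\Sigma$ ranges over a compact convex set. By the minimax theorem, a single admissible pair makes the left side at least $\gamma/8$ for all these $\Sigma$. Taking $\Sigma=R\theta\theta^\top/\|\theta\|^2$, we obtain
$$
\theta^\top(A\circ N)\theta\ge\theta^\top Q\theta\ge\frac\gamma8\Big(\frac{\|\theta\|^2}{R}-2\Big)\qquad\text{for all }\theta\in\Theta(\eta^2),\ N\in\mathcal N .
$$
In particular $A\ne0$. By Lemma \ref{le:power}, for every $t\ge1$,
\begin{equation}\label{eq:final}
\PP(T_A\le t)\le\beta\qquad\text{whenever }\theta\in\Theta(\eta^2)\text{ and }\|\theta\|^2\ge CtR .
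\end{equation}
The choice $t=t_\alpha$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:adapt}]
For each $j\ge1$ with $\rho(0)<2^j$, let $\eta_j^2=\sup\{x:\rho(x)<2^j\}$, which is positive. If $\eta_j<\infty$, let $A_j$ be the matrix constructed above for $\eta_j^2$. Otherwise $\sqrt n\le2^j$ by (\ref{eq:simple}), and we take $A_j=I$. In both cases (\ref{eq:final}) holds on $\Theta(\eta_j^2)$ with $R\lesssim j2^j$. For graphs with an excluded minor, it holds with $R\le C_h2^j$.

Reject if $T_{A_j}>t_{\alpha/(2j^2)}$ for some $j$. This test has level $\alpha$ by the union bound. Given $\eta$, take the least $j$ with $\rho<2^j$. Then $\eta\le\eta_j$ and $2^j\le2\rho$, so $t_{\alpha/(2j^2)}\lesssim\log\log(e^e\rho)$. The claim follows from (\ref{eq:final}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:block}]
Write $\theta=\bar\theta+\theta'$, where $\bar\theta$ equals $\bar\theta_B$ on each block $B$. Then $\|\theta'\|^2\le\omega\eta^2$ and $\|\bar\theta\|^2=\|\theta\|^2-\|\theta'\|^2$. For $N\in\mathcal N$, (\ref{eq:N}) and (\ref{eq:cop}) give
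$$
\theta^\top(A\circ N)\theta\ge\frac12\bar\theta^\top(A\circ N)\bar\theta-\theta'^\top(A\circ N)\theta'\ge\frac{\gamma\bar\nu}{2D}\|\bar\theta\|^2-\bar\nu\|\theta'\|^2 .
$$
Also $\|A\|_\tau^2=\sum_B\one^\top\tau_B\one\le n\bar\nu$, and the hypotheses force $D\ge1$. Lemma \ref{le:power} now gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:er}]
With probability tending to one, the second smallest eigenvalue of $L$ is at least $np/2$. This follows from F\"uredi and Koml\'os (1981) and the concentration of the degrees. Also $\tr(L)\le n^2$. Given $G$, a union bound over the first edge of a path yields
$$
\EE|K(u)|\le1+q\sum_{v}\EE|K(v)|=1+qn\nu\le(1+\lambda/p)\nu .
$$
So $\|\tau\|\le(1+\lambda/p)\nu$. Apply Theorem \ref{th:block} with a single block and the $\chi^2$-test for the upper bound, and Theorem \ref{th:main} with (\ref{eq:simple}) for the lower bound. This gives, for all $\eta$,
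$$
r^2(\eta^2)\asymp\min\{\sqrt n,\ \sqrt{n/\nu}+\eta^2/n\}.
$$

It remains to find $\nu$. Let $Z=\sum_K|K|^2$, so that $n\nu=\EE[Z\mid G]$. By Markov's inequality and (\ref{eq:tail}), the ratio $Z/(n\nu)$ is bounded away from zero and infinity in probability. Unconditionally, $H\sim ER(n,\lambda/n)$. If $\lambda<1$, then $Z\ge n$ and $\EE Z\le n/(1-\lambda)$. If $\lambda=1$, then $n^{-4/3}Z$ converges in law to a positive finite limit (Aldous, 1997). If $\lambda>1$, then the giant component makes $Z$ of order $n^2$. Hence $\nu$ is of order $1$, $n^{1/3}$ and $n$ in probability, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:torus}]
For $1\le\ell\le m$, partition the torus into boxes with side lengths in $[\ell,2\ell)$. The Laplacian of each box has spectral gap at least $4\sin^2(\pi/(4\ell))\ge\ell^{-2}$, so we may take $\omega=\ell^2$ in Theorem \ref{th:block}. Row sums give $\|\tau_B\|\le\nu_{2\ell}$. The $2\ell$-neighborhood of a box $B$ is covered by $5^d$ translates $B'$ of $B$. Since $\tau$ is positive semidefinite and translation invariant, the Cauchy--Schwarz inequality gives
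\begin{equation}\label{eq:double}
|B|\,\nu_{2\ell}\le\sum_{B'}\one_B^\top\tau\one_{B'}\le5^d\,\one_B^\top\tau\one_B .
\end{equation}
So Theorem \ref{th:block} applies with $\bar\nu=\nu_{2\ell}\ge\nu_\ell$ and $D=5^d$. Together with the $\chi^2$-test, this proves $r^2\lesssim\Psi$.

For the lower bound, let $g(x)=\prod_i\sin(\pi x_i/(\ell+1))$ on $\{1,\ldots,\ell\}^d$, and $g=0$ elsewhere. Put
$$
\Sigma_{uv}=\frac{a}{\|g\|^2}\sum_yg(u+y)g(v+y).
$$
Then $\Sigma\succeq0$, $\Sigma_{vv}=a$ and $0\le\Sigma_{uv}\le a\,\II\{\|u-v\|_\infty\le\ell\}$. On edges, $\Sigma_{uv}\ge a\cos(\pi/(\ell+1))$. Hence $\tr(\Sigma)=an$, $\tr(L\Sigma)\lesssim an/\ell^2$ and $\|\Sigma\|_\tau^2\le a^2n\nu_\ell$. Optimizing over $a$, and recalling (\ref{eq:simple}), we get
\begin{equation}\label{eq:lowl}
\rho\gtrsim\min\{\ell^2\eta^2,\sqrt{n/\nu_\ell}\}\quad(1\le\ell\le m),\qquad\rho\ge\sqrt{n/\nu_m}.
\end{equation}
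Let $\ell$ be the least integer in $[1,m]$ with $\ell^2\eta^2\ge\sqrt{n/\nu_\ell}$. If there is none, then the second bound gives $\rho\ge\Psi/2$. If $\ell=1$, then the first gives $\rho\gtrsim\sqrt n$. Otherwise, the first bound at $\ell-1$ and at $\ell$ gives $\rho\gtrsim(\ell-1)^2\eta^2+\sqrt{n/\nu_\ell}\gtrsim\Psi$. Theorem \ref{th:main} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lattice}]
Regard $H$ as the restriction to $V$ of percolation on $\ZZ^d$. The two-point function of $H$ is at most that of $\ZZ^d$. If we construct $\Sigma$ as above on $\ZZ^d$ and restrict it to $V$, we again obtain (\ref{eq:lowl}). So $r^2\gtrsim\Psi$ for every $q$.

For $q<q_c$, the cluster size has an exponential tail (Grimmett, 1999, Theorem 6.75). Then $\nu_\ell\asymp1$, and $U_1$ attains the rate $\sqrt n$. In the other three cases we use the following property.

\medskip\noindent
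(P) \emph{There is $c_0>0$ such that, for all large $\ell$, one can choose a power of two $b$ and a number $p\ge\PP_{\ZZ^d}(|K(0)|\ge b)$ that satisfy two conditions. First, $bp\ge c_0\nu_\ell$. Second, for each cube of side $\ell$ in $V$ there is an event of probability at least $c_0$, determined by the edges of the cube, on which the cube contains at least $c_0p\ell^d/b$ pieces.}

\paragraph{Sufficiency of (P).} Choose an integer $D$ with $(1-c_0)^{D^d}\le\beta/8$, and let $\ell\le m/D$ be large. Partition $V$ into boxes with sides in $[D\ell,2D\ell)$, and write $\theta=\bar\theta+\theta'$ as before. Then $\|\theta'\|^2\le D^2\ell^2\eta^2$. Each box contains $D^d$ disjoint cubes of side $\ell$. Call the box good if the event in (P) occurs for one of them. This fails with probability at most $\beta/8$.

Let $Y=\sum_jb^{-1}(\sum_{v\in P_j}\theta_v)^2$. A piece $P$ inside a box $B$ contributes at least $b\bar\theta_B^2/2-\sum_{v\in P}\theta_v'^2$ to $Y$. Therefore
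$$
Y\ge\frac{c_0p}{2(2D)^d}\sum_{B\text{ good}}|B|\bar\theta_B^2-\sum_v\theta_v'^2\,\II\{|K(v)|\ge b\}.
$$
By Markov's inequality, each of the following holds with probability at least $1-\beta/4$:
$$
\sum_{B\text{ good}}|B|\bar\theta_B^2\ge\frac{\|\bar\theta\|^2}2,\qquad
\sum_v\theta_v'^2\,\II\{|K(v)|\ge b\}\le\frac{4p\|\theta'\|^2}{\beta},\qquad J\le\frac{4pn}{\beta b}.
$$
Suppose that all three hold and that $\|\theta\|^2\ge Ct(\ell^2\eta^2+\sqrt{n/\nu_\ell})$, where $t\ge1$ and $C$ is large. Then $Y\gtrsim p\|\theta\|^2$, so $J\ge1$ and
$$
y:=Y/\sqrt J\gtrsim\|\theta\|^2\sqrt{bp/n}\gtrsim Ct .
$$
Given $H$, the statistic $U_b$ has mean $y$ and variance at most $2+4y$. As in Lemma \ref{le:power}, we conclude that $\PP(U_b\le t)\le\beta$.

Bounded values of $\ell$, and hence bounded values of $m$, are covered by $U_1$. For $\ell>m/D$, use $\lfloor m/D\rfloor$ in place of $\ell$. This loses only a constant, because (\ref{eq:double}) applied to a cube of side $\ell$ in $\ZZ^d$ gives $\nu_{2\ell}\le5^d\nu_\ell$. The choices $t=t_\alpha$ and $t=t_{\alpha/(1+\log_2n)}$ now give the two upper bounds in the theorem.

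\paragraph{Verification for $q>q_c$.} By the Harris inequality and the uniqueness of the infinite cluster, $\tau_{0x}$ is bounded away from zero (Grimmett, 1999). So $\nu_\ell\asymp\ell^d$. By Antal and Pisztora (1996), there is a constant $C_1$ such that the probability that $0$ and $x$ are connected, but only by paths longer than $C_1\|x\|_1$, decays exponentially in $\|x\|_1$.

Let $R=\lfloor\ell/8\rfloor$, and let $v$ be a central vertex of the cube. By these facts, the ball of radius $R$ about $v$ in $H$ has expected size at least $2c_1\ell^d$, for some $c_1>0$ and all large $\ell$. Its size never exceeds $\ell^d$, so it is at least $c_1\ell^d$ with probability at least $c_1$. Let $b$ be the largest power of two not exceeding $c_1\ell^d$, and let $p=1$.

On this event $R_v\le R$. Either $N_v$ is kept, or it meets a kept set $N_u$ with $R_u\le R$. In both cases some piece lies within distance $3R$ of $v$, and hence in the cube. One piece is enough, since $p\ell^d/b\asymp1$.

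\paragraph{Verification for $q=q_c$ and $d\ge11$.} It is known that
$$
\tau_{0x}\asymp(1+\|x\|)^{2-d},\qquad\PP(|K(0)|\ge b)\asymp b^{-1/2},\qquad\pi_\ell\asymp\ell^{-2}.
$$
See Hara (2008), Barsky and Aizenman (1991), and Kozma and Nachmias (2011), respectively, and Fitzner and van der Hofstad (2017) for the range $d\ge11$. In particular, $\nu_\ell\asymp\ell^2$.

Choose a power of two $b\asymp\ell^4$, with a constant so small that $p:=\PP(|K(0)|\ge b)\ge4\pi_{\lfloor\ell/4\rfloor}$. Then $bp\asymp\ell^2$. Choose a constant $C_2$ with $\PP(|K(0)|>C_2b)\le p/4$. Let $F$ count the clusters that have at least $b$ vertices, lie in the cube, and avoid its boundary. Each of them contains a piece, and $F$ is determined by the edges of the cube.

A vertex at distance more than $\ell/4$ from the boundary belongs, with probability at least $p/2$, to such a cluster of size at most $C_2b$. Hence $\EE F\asymp p\ell^d/b\asymp\ell^{d-6}$. By the BK inequality, $b^2\,\EE[F(F-1)]\le(p\ell^d)^2$. So $\EE F^2\lesssim(\EE F)^2$, and the Paley--Zygmund inequality gives (P).

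\paragraph{Verification for $q=q_c$ and $d=2$.} We use two facts from Borgs, Chayes, Kesten and Spencer (1999, 2001). The first is that $\nu_\ell\asymp\ell^2\pi_\ell^2$. The second is that the size of the largest cluster inside a square of side $\ell$ is of order $\ell^2\pi_\ell$ in probability, and this quantity tends to infinity.

We can therefore choose a power of two $b\asymp\ell^2\pi_\ell$ such that, with probability bounded away from zero, the concentric square of side $\lfloor\ell/3\rfloor$ contains a connected subgraph of $H$ with at least $b$ vertices. By the Russo--Seymour--Welsh theorem (Grimmett, 1999, Chapter 11), with probability bounded away from zero, a closed dual circuit separates this square from the boundary of the cube. The two events depend on disjoint sets of edges. When both occur, the cube contains a whole cluster of size at least $b$, and hence a piece. Finally,
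$$
\PP(|K(0)|\ge b)\le\pi_\ell+\nu_\ell/b=:p\asymp\pi_\ell .
$$
So $bp\asymp\nu_\ell$ and $p\ell^2/b\asymp1$, which gives (P).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:miss}]
For (a), the statistic $U_b$ uses only $X$ and $H$, and its analysis holds for every labeling of the vertices. This gives the upper bound. Revealing $G$ can only help, so the lower bound is the case $q=1$ of Theorem \ref{th:lattice}.

For (b), the spectral gap of the lattice is at least $m^{-2}$. So $(\one^\top\theta)^2/n\ge\|\theta\|^2-u$ on $\Theta(\eta^2)$, and the $z$-test attains the rate $1+u$. Constant effects show that $r^2_{\rm miss}\gtrsim1$. It remains to prove that $r^2_{\rm miss}\ge u/\pi^2$ when $n$ is large and $0<u\le n^c$.

On the lattice, take
$$
\theta_x=a\cos\big(\pi(x_1-1/2)/m\big),\qquad\|\theta\|^2=a^2n/2=u/\pi^2 .
$$
This is an eigenvector of $L$ with eigenvalue at most $\pi^2/m^2$, so $\theta\in\Theta(\eta^2)$. It changes sign under the reflection $x_1\mapsto m+1-x_1$. Assign the gene labels to the lattice sites uniformly at random.

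The \emph{type} of a cluster is its class, as a subgraph of $\ZZ^d$, under translations that preserve the first coordinate. Write $\mathsf t^*$ for the reflection of a type $\mathsf t$. Let $k=\lfloor c_1\log n\rfloor$. For each unordered pair $\{\mathsf t,\mathsf t^*\}$ of distinct types with at most $k$ vertices, pair off as many clusters of type $\mathsf t$ with clusters of type $\mathsf t^*$ as possible. Let $F$ be the number of vertices left unpaired. They come from three sources.
\begin{itemize}
\item Clusters with more than $k$ vertices contain $O(ne^{-c_2k})$ vertices in expectation, by the exponential tail.
\item Clusters with at most $k$ vertices and $\mathsf t=\mathsf t^*$ lie within distance $k$ of the mirror. They contain $O(kn/m)$ vertices.
\item There are at most $mC_3^k$ other types, where $C_3$ depends only on $d$. The number of clusters of one type is a sum of at most $m^{d-1}$ indicators, each independent of all but $O(k^d)$ of the others. The counts of $\mathsf t$ and $\mathsf t^*$ have the same mean. So the expected number of vertices in surplus clusters is $O\big(kmC_3^k(m^{d-1}k^d)^{1/2}\big)$.
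\end{itemize}
Since $m^{(d+1)/2}\le n^{3/4}$, a small $c_1$ gives $\EE F=O(n^{1-2c})$ for some $c\in(0,1/4)$.

Exchanging two paired clusters, by the reflection followed by a translation, is an automorphism of $H$ that reverses the sign of $\theta$ on both. Exchange the labels in each pair with probability $1/2$, independently. The resulting labeling is still uniform and independent of the percolation, and the observed graph is unchanged.

Now reveal the percolation configuration and the labeling before the exchanges. Given these, the mean of $X$ is $\theta$ with an independent fair sign on each pair. The second moment of the likelihood ratio is thus at most
$$
e^{a^2F}\prod_{\text{pairs }\{K,K'\}}\cosh(2a^2|K|)\le\exp(a^2F+a^4kn).
$$
As $a^2\le n^{c-1}$, this tends to one in probability. The average power of every $\alpha$-level test is therefore at most $\alpha+o(1)$, which completes the proof.
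\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\item Abbe, E., Massouli\'e, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. \emph{Math. Stat. Learn.} 1.
\item Aldous, D. (1997). Brownian excursions, critical random graphs and the multiplicative coalescent. \emph{Ann. Probab.} 25.
\item Antal, P. and Pisztora, A. (1996). On the chemical distance for supercritical Bernoulli percolation. \emph{Ann. Probab.} 24.
\item Arias-Castro, E. and Grimmett, G. (2013). Cluster detection in networks using percolation. \emph{Bernoulli} 19.
\item Barsky, D. and Aizenman, M. (1991). Percolation critical exponents under the triangle condition. \emph{Ann. Probab.} 19.
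\item van den Berg, J. and Kesten, H. (1985). Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22.
\item Borgs, C., Chayes, J., Kesten, H. and Spencer, J. (1999). Uniform boundedness of critical crossing probabilities implies hyperscaling. \emph{Random Structures Algorithms} 15.
\item Borgs, C., Chayes, J., Kesten, H. and Spencer, J. (2001). The birth of the infinite cluster: finite-size scaling in percolation. \emph{Comm. Math. Phys.} 224.
\item Efron, B. and Tibshirani, R. (2007). On testing the significance of sets of genes. \emph{Ann. Appl. Stat.} 1.
\item Fitzner, R. and van der Hofstad, R. (2017). Mean-field behavior for nearest-neighbor percolation in $d>10$. \emph{Electron. J. Probab.} 22.
\item F\"uredi, Z. and Koml\'os, J. (1981). The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1.
\item Green, A., Balakrishnan, S. and Tibshirani, R. J. (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
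\item Grimmett, G. (1999). \emph{Percolation}, 2nd ed. Springer.
\item Hara, T. (2008). Decay of correlations in nearest-neighbor self-avoiding walk, percolation, lattice trees and animals. \emph{Ann. Probab.} 36.
\item Harary, F. (1953). On the notion of balance of a signed graph. \emph{Michigan Math. J.} 2.
\item Hutchcroft, T. (2021). Power-law bounds for critical long-range percolation below the upper-critical dimension. \emph{Probab. Theory Related Fields} 181.
\item Ingster, Yu. and Suslina, I. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Jacob, L., Neuvial, P. and Dudoit, S. (2012). More power via graph-structured tests for differential expression of gene networks. \emph{Ann. Appl. Stat.} 6.
\item Klein, P., Plotkin, S. and Rao, S. (1993). Excluded minors, network decomposition, and multicommodity flow. \emph{Proc. 25th STOC}.
\item Kozma, G. and Nachmias, A. (2011). Arm exponents in high dimensional percolation. \emph{J. Amer. Math. Soc.} 24.
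\item Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item Lee, J. R., Oveis Gharan, S. and Trevisan, L. (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{J. ACM} 61.
\item Ma, J., Shojaie, A. and Michailidis, G. (2016). Network-based pathway enrichment analysis with incomplete network information. \emph{Bioinformatics} 32.
\item Menche, J. et al. (2015). Uncovering disease-disease relationships through the incomplete interactome. \emph{Science} 347.
\item Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\item Sharpnack, J., Krishnamurthy, A. and Singh, A. (2013). Detecting activations over graphs using spanning tree wavelet bases. \emph{Proc. AISTATS}.
\item Subramanian, A. et al. (2005). Gene set enrichment analysis: a knowledge-based approach for interpreting genome-wide expression profiles. \emph{Proc. Natl. Acad. Sci. USA} 102.
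\item Wang, S. and Yuan, M. (2016). Combined hypothesis testing on graphs with applications to gene set enrichment analysis. arXiv:1610.07683.
\end{list}

\end{document}
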